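# Sequence-Level Risk from Weak Labels: The Fiber of a Product, Not the Product of Fibers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether sharp weak-label risk intervals compose across the positions of a sequence. Suppose that the weak-label channel acts independently on $n$ positions and that the observed weak labels are exactly independent. The clean labels can still be dependent, and we determine how much this matters. For exact-match accuracy we give the sharp interval in closed form at every length. With identical positions, its lower endpoint reaches zero at a finite length unless the per-position accuracy is point identified. Our main theorem characterizes every limiting cumulant generating function of the clean label counts that is compatible with the weak labels. Apart from the shape constraints common to all such functions, the only restrictions are two single-position linear programs, one over the observed fiber and one over its signed extension. This yields an exact single-position formula for the exponential rate of the sharp lower endpoint of any product score. Equivalently, it gives the asymptotic value of tensor powers of a linear minimization program with nonnegative costs and a bounded feasible set. We also find the largest average loss that weak labels certify to occur with positive probability in long sequences.

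## 1 Introduction

Sequence taggers, multi-label classifiers and multi-step reasoning systems are often annotated one position at a time and scored one sequence at a time. Exact-match accuracy is the standard example. If weak labels give a sharp interval at each position, what do they give for the sequence?

For a single label, Anonymous (n.d.) shows that a known channel $K$ and an observed weak law $r$ restrict the clean posterior exactly to the *observed fiber*

$$\Gamma=\{p\in\Delta_{\mathcal Y}:Kp=r\}.\tag{1.1}$$

Sharp risk bounds are the extreme values of a linear functional on $\Gamma$. Now take $n$ positions in the case that looks most favorable: the channel is memoryless, and the weak labels are observed to be independent. The compatible laws of the clean sequence form the *sequence fiber*

$$\Gamma^{(n)}=\{P\in\Delta_{\mathcal Y^n}:K^{\otimes n}P=r^{\otimes n}\}.\tag{1.2}$$

For a score vector $L\ge0$, the sharp endpoints of the product score are

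$$\underline R_n(L)=\min_{P\in\Gamma^{(n)}}\mathbb E_P\prod_{i=1}^nL(Y_i),\qquad \overline R_n(L)=\max_{P\in\Gamma^{(n)}}\mathbb E_P\prod_{i=1}^nL(Y_i).\tag{1.3}$$

Product scores include exact match, match to a set of acceptable labels, the success probability of a predictor that samples each position independently, and exponential moments of an additive loss.

It is tempting to raise the single-position endpoints to the $n$th power. This is right for the upper endpoint and wrong for the lower one. A dual certificate for the lower endpoint can have negative entries, and inequalities between signed vectors cannot be multiplied. The same obstruction is known for semidefinite programs (Molina and Watrous, 2012), where a two-sided dual constraint gives a multiplicative relaxation (George et al., 2025). For (1.3) we find the true rate, which can lie strictly between that relaxation and the single-position value.

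**Contributions.** First, we solve (1.3) for exact match at every $n$, allowing a different channel at each position. If the per-position accuracy lies in $[\underline a,\overline a]$, the sharp lower endpoint is $\overline a^{\,n-1}\{\overline a-n(\overline a-\underline a)\}_+$. Second, and mainly, we characterize all limits of $(\mathbb E_P\prod_it(Y_i))^{1/n}$, as functions of $t$, that the sequence fibers allow. Third, we deduce a formula for $\lim_n\underline R_n(L)^{1/n}$ as the best member of a one-parameter family of Hölder certificates, and we extend it to target-weighted strata. Fourth, we determine which extreme sequences must occur. For instance, the best within-sequence accuracy certified to have positive probability converges to $\underline a/\overline a$.

**Scope.** These are population identification results for a fixed predictor and a known channel. Independence is imposed on the weak labels, where it can be checked. It is never imposed on the clean labels.

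## 2 Setup

The label sets $\mathcal Y$ and $\mathcal Z$ are finite. We condition on the covariates of the whole sequence and suppress them until Corollary 5.2. The channel $K$ is column stochastic with columns $k_y$, and $\Gamma$ is nonempty.

Products, quotients, scalar powers and inequalities of vectors are coordinatewise. For a vector exponent we write $t^N=\prod_yt_y^{N_y}$. Throughout, $0^0=1$.

Following Anonymous (n.d.), call $y$ *active* if $p_y>0$ for some $p\in\Gamma$. Let $A$ be the set of active labels and $d=|A|$. Every marginal of a law in $\Gamma^{(n)}$ lies in $\Gamma$, so the law is supported on $A^n$. We therefore delete the inactive columns and fix a strictly positive $p^\circ\in\Gamma$.

Let $V\subseteq\mathbb R^A$ be the row space of the remaining matrix. It contains $\mathbf 1$. A vector $u=K^\top g\in V$ has the identified mean $m(u)=g^\top r$, and (1.2) gives

$$\mathbb E_P\prod_{i=1}^nu_i(Y_i)=\prod_{i=1}^nm(u_i)\qquad(u_i\in V,\ P\in\Gamma^{(n)}).\tag{2.1}$$

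Define the polytope

$$\Omega=\{v\in V:v\ge0,\ m(v)=1\}.\tag{2.2}$$

It is compact because $v_y\le1/p_y^\circ$. For $t\ge0$, linear programming duality gives

$$\overline R_1(t)=\min\{m(v):v\in V,\ v\ge t\},\tag{2.3}$$

$$\sigma(t):=\min\{t^\top|z|:z\in\mathbb R^A,\ Kz=r\}=\max\{m(u):u\in V,\ |u|\le t\}.\tag{2.4}$$

We call $\sigma$ the *signed-fiber value*. It is nondecreasing, homogeneous and continuous, being a minimum over finitely many basic solutions.

Write $F_P(t)=\mathbb E_P\prod_it(Y_i)$. The constraints in (2.3) and (2.4) can be multiplied across positions, so

$$\sigma(t)^n\le F_P(t)\le\overline R_1(t)^n\qquad(P\in\Gamma^{(n)}).\tag{2.5}$$

A product law attains the upper bound. Hence $\overline R_n=\overline R_1^{\,n}$, and only the lower endpoint is in question.

## 3 Exact-Match Identification

In the next theorem, position $i$ has its own channel $K_i$, weak law $r_i$ and predicted label $\hat y_i$. The constraint in (1.2) becomes $(\bigotimes_iK_i)P=\bigotimes_ir_i$.

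**Theorem 3.1 (Sharp exact-match interval).** *Let $[\underline a_i,\overline a_i]$ be the sharp interval for $P(Y_i=\hat y_i)$. The identified set for $P(Y_i=\hat y_i\text{ for all }i)$ is*

$$\Bigg[\Big(\prod_i\overline a_i-\sum_i(\overline a_i-\underline a_i)\prod_{j\ne i}\overline a_j\Big)_+,\ \ \prod_i\overline a_i\Bigg].\tag{3.1}$$

The formula reduces to the product rule when every position is point identified, and to Bonferroni's bound when every $\overline a_i=1$. For identical positions with $\underline a<\overline a$, the lower endpoint is zero exactly when $n\ge\overline a/(\overline a-\underline a)$.

For a general score, let $A_0=\{y\in A:L_y=0\}$. At one position, the lower endpoint vanishes when $r$ is in the convex hull of the columns indexed by $A_0$. In long sequences, the linear span takes the place of the convex hull.

**Proposition 3.2 (Span criterion).** *If $r\notin\operatorname{span}\{k_y:y\in A_0\}$, then $\underline R_n(L)\ge\sigma(L)^n>0$ for every $n$. If $r=\sum_{y\in A_0}z_yk_y$, then $\underline R_n(L)=0$ as soon as $(n-1)p^\circ_y+z_y\ge0$ for all $y\in A_0$.*

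## 4 The Identified Set of Exponential Profiles

**Definition 4.1 (Compatible profile).** *A function $\Phi:(0,\infty)^A\to(0,\infty)$ is a compatible profile if there are laws $P_n\in\Gamma^{(n)}$ such that $F_{P_n}(t)^{1/n}\to\Phi(t)$ for every $t>0$.*

Thus $\theta\mapsto\log\Phi(e^\theta)$ is the limiting cumulant generating function of the clean label counts. It records the exponential moments of all additive losses under one sequence of laws.

**Theorem 4.2 (Sharp profile set).** *A function $\Phi$ is a compatible profile if and only if both of the following hold.*

*(i) $\Phi$ is nondecreasing and homogeneous of degree one, and $\theta\mapsto\log\Phi(e^\theta)$ is convex.*

*(ii) $\sigma(t)\le\Phi(t)\le\overline R_1(t)$ for every $t>0$.*

*The laws $P_n$ can be chosen exchangeable.*

Condition (i) does not involve the channel. At the exponential scale, the two bounds in (2.5) are therefore all the information that the weak labels carry.

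The work is in sufficiency. We must produce nonnegative laws that satisfy exponentially many equations exactly while following a prescribed profile. The proof starts from a two-stage adaptive law and separates out the label counts that violate the profile. A spectral-radius argument replaces their contribution by an observationally equivalent signed measure of exponentially small norm. A binomial identity then removes the negative mass at negligible exponential cost.

## 5 The Sharp Exponent of a Product Score

Products of compatible laws are compatible, so $\underline R_n$ is submultiplicative. Hence

$$\rho(L):=\lim_n\underline R_n(L)^{1/n}=\inf_n\underline R_n(L)^{1/n}.\tag{5.1}$$

Convexity in Theorem 4.2 interacts with the bounds in (ii), so $\rho(L)$ can exceed $\sigma(L)$. Define

$$\rho_\lambda(L)=\max_{v\in\Omega}\sigma(L^\lambda v^{1-\lambda})^{1/\lambda}\qquad(0<\lambda\le1),\tag{5.2}$$

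$$\rho_0(L)=\sup_{v\in\Omega}\ \inf_{p\in\Gamma}\ \prod_{y:\,p_yv_y>0}(L_y/v_y)^{p_yv_y}.\tag{5.3}$$

**Theorem 5.1 (Hölder certificates are complete).** *For every channel, every nonempty fiber and every $L\ge0$,*

$$\rho(L)=\max_{0\le\lambda\le1}\rho_\lambda(L).\tag{5.4}$$

*If $L>0$, then also $\rho(L)=\sup_{0<\lambda\le1}\rho_\lambda(L)$.*

A certificate of order $\lambda>0$ is a pair $u\in V$, $v\in\Omega$ with

$$|u|\le L^\lambda v^{1-\lambda}.\tag{5.5}$$

It proves $\underline R_n(L)\ge|m(u)|^{n/\lambda}$ at every length. For fixed $\lambda$, the best certificate solves a convex program in at most $2|\mathcal Z|$ variables. The order $\lambda=1$ gives the two-sided relaxation $\sigma(L)$. Section 7 shows that intermediate orders are needed.

The theorem applies to any program $\min\{c^\top x:Mx=b,\ x\ge0\}$ with $c\ge0$, $b\ne0$ and a nonempty bounded feasible set. Boundedness puts a strictly positive vector in the row space of $M$. Rescaling the variables makes this vector $\mathbf 1$, with mean one. Every subspace containing $\mathbf 1$ is the row space of a column-stochastic matrix, so (5.4) gives the asymptotic value of the program with data $(c^{\otimes n},M^{\otimes n},b^{\otimes n})$.

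**Corollary 5.2 (Target-weighted strata).** *Suppose that, under the target law, the positions have independent observed strata with probabilities $q_s>0$. Given strata $s_1,\dots,s_n$, let the channel be $\bigotimes_iK_{s_i}$, the weak law $\bigotimes_ir_{s_i}$, and the score $\prod_iL_{s_i}(Y_i)$. The $n$th root of the sharp lower endpoint of the target score converges to*

$$\max_{0\le\lambda\le1}\ \sum_sq_s\,\rho_{\lambda,s}(L_s),\tag{5.6}$$

*where $\rho_{\lambda,s}$ is computed from $(K_s,r_s)$.*

At one position, sharp endpoints are computed by stratum and then averaged. In (5.6), all strata must use the same order. The result is strictly below $\sum_sq_s\rho_s(L_s)$ whenever the strata have no common maximizing order.

## 6 Which Extreme Sequences Must Occur

For a loss or reward $\ell\in\mathbb R^A$, define

$$\tau_n(\ell)=\min_{P\in\Gamma^{(n)}}\ \max_{(y_1,\dots,y_n)\in\operatorname{supp}P}\ \frac1n\sum_i\ell(y_i).\tag{6.1}$$

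The weak labels certify that an average of at least $\tau$ has positive probability exactly when $\tau\le\tau_n(\ell)$.

**Theorem 6.1 (Support threshold).** *For every $\ell$,*

$$\lim_n\tau_n(\ell)=\inf_n\tau_n(\ell)=\sup_{\beta>0,\ v\in\Omega}\frac1\beta\log\sigma(e^{\beta\ell}v).\tag{6.2}$$

**Corollary 6.2 (Best certified accuracy).** *Let $\ell$ be the indicator of the predicted label, with sharp single-position interval $[\underline a,\overline a]$ and $\overline a>0$. Then $\lim_n\tau_n(\ell)=\underline a/\overline a$.*

When accuracy is only partially identified, some compatible law therefore makes *every* long sequence contain a fraction $1-\underline a/\overline a-o(1)$ of errors.

## 7 Numerical Illustration

We use the channel of Example 5.3 in Anonymous (n.d.):

$$K=\begin{pmatrix}1&0&1/2\\0&1&1/2\end{pmatrix},\qquad V=\{u:u_1+u_2=2u_3\}.$$

**Exact match.** Let $r=(0.99,0.01)$ and predict label 1. The per-position accuracy lies in $[0.98,0.99]$. Table 1 shows the resulting bounds.

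*Table 1: Three lower bounds and the upper bound on exact-match accuracy. The fourth column requires independent clean labels, which the weak labels do not imply.*

| $n$ | Bonferroni | sharp lower | lower if independent | sharp upper |
|---|---|---|---|---|
| 10 | 0.800 | 0.813 | 0.817 | 0.904 |
| 50 | 0 | 0.299 | 0.364 | 0.605 |
| 99 | 0 | 0 | 0.135 | 0.370 |

**An intermediate order is optimal.** Let $r=(3/4,1/4)$ and $L=(1,1/4,1/4)$. The basic solutions of $Kz=r$ are $(\frac34,\frac14,0)$, $(\frac12,0,\frac12)$ and $(0,-\frac12,\frac32)$. Thus $\underline R_1(L)=5/8$ and $\rho_1(L)=1/2$.

On $\Omega$, the quantity $x=v_1/2$ ranges over $[0,2/3]$. Taking $p=(\frac12,0,\frac12)$ in (5.3) gives

$$\rho_0(L)\le\max_{0\le x\le2/3}(2x)^{-x}\{8(1-x)\}^{x-1}=(27/128)^{1/3}<0.596.$$

The vectors $u=(18,-4,7)$ and $v=(324,68,196)$ lie in $V$ and satisfy $u^2\le Lv$. After normalization, they give $\rho_{1/2}(L)\ge m(u)^2/m(v)=125/208$.

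Finally, put masses $\frac3{16},\frac38,\frac38,\frac1{16}$ on $(1,1),(1,3),(3,1),(2,2)$. This law lies in $\Gamma^{(2)}$ and has score $97/256$. Therefore

$$\max\{\rho_0(L),\rho_1(L)\}<0.600<\rho(L)<0.616<\underline R_1(L).$$

## 8 Related Work

**Weak labels and partial identification.** We build on the observed fiber, active labels and dual certificates of Anonymous (n.d.). Linear programs for misclassified data appear in Molinari (2008) and Finkelstein et al. (2021). Polo et al. (2024) bound performance metrics under weak supervision. A general linear-programming formulation also covers (1.3), as a program that grows with $n$. We are not aware of earlier work that solves it for exact match or finds its exponential rate.

**Products of optimization problems.** The argument for $\overline R_n=\overline R_1^{\,n}$ is a standard product rule (Mittal and Szegedy, 2007). Molina and Watrous (2012) show that a positive minimum can become zero for two copies of a quantum test, and the state-exclusion construction of Pusey et al. (2012) has a similar form. The classical tests for which Molina and Watrous rule this out correspond to deterministic channels here. George et al. (2025) obtain a multiplicative variant of the quantum Doeblin coefficient from a two-sided constraint, and $\sigma$ is the linear-programming analogue. Theorem 5.1 closes the gap between such a relaxation and the single-copy value for linear programs. Rényi-type families also govern large-sample comparison of experiments (Mu et al., 2021), where the unknown state is shared by all coordinates.

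**Minorants and positive polynomials.** The inequality behind the lower bound in (3.1) is Selberg's box minorant (see Carruth et al., 2017), also used as the vector sieve (Brüdern and Fouvry, 1994). Theorem 3.1 adds a matching law for every channel and length. Exchangeable elements of $\Gamma^{(n)}$ are representations of $m^n$ in the sense of Handelman (1988). Bergweiler and Eremenko (2015) characterize logarithmic limits of univariate polynomials with positive coefficients, without an exact constraint on a subspace.

Two devices in our proof have precedents. The pilot stage is modeled on two-stage quantum state estimation (Gill and Massar, 2000). The spectral step is in the spirit of extension theorems with subexponential loss (Zhang, 1995).

## 9 Limitations and Broader Impact

Sharpness relies on a known memoryless channel and a product weak law. We do not treat estimation of either. Theorem 3.1 is exact at every length, and (5.5) gives valid bounds at every length, but we prove no convergence rate in (5.1) or (6.2). A profile records only exponential moments, so Theorem 4.2 does not determine the exponent of every sharp tail probability.

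For practice, the main consequence is that an independence check on weak labels does not justify multiplying per-position lower bounds.

## 10 Reproducibility Statement

Appendix A proves all results. The numbers in Section 7 follow from the displayed formulas and certificates. No data or simulations are used.

## References

Anonymous. Target-risk identification and honest inference from weak labels: The observed fiber, not the row space. Manuscript under review, n.d.

W. Bergweiler and A. Eremenko. Distribution of zeros of polynomials with positive coefficients. *Annales Academiae Scientiarum Fennicae Mathematica*, 40, 2015.

J. Brüdern and E. Fouvry. Lagrange's four squares theorem with almost prime variables. *Journal für die reine und angewandte Mathematik*, 454, 1994.

J. Carruth, F. Gonçalves, and M. Kelly. The Beurling–Selberg box minorant problem. arXiv:1702.04579, 2017. Later version with N. Elkies.

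N. Finkelstein, R. Adams, S. Saria, and I. Shpitser. Partial identifiability in discrete data with measurement error. In *Uncertainty in Artificial Intelligence*, 2021.

I. George, C. Hirche, T. Nuradha, and M. M. Wilde. Quantum Doeblin coefficients: Interpretations and applications. arXiv:2503.22823, 2025.

R. D. Gill and S. Massar. State estimation for large ensembles. *Physical Review A*, 61:042312, 2000.

D. Handelman. Representing polynomials by positive linear functions on compact convex polyhedra. *Pacific Journal of Mathematics*, 132, 1988.

R. Mittal and M. Szegedy. Product rules in semidefinite programming. In *Fundamentals of Computation Theory*, 2007.

A. Molina and J. Watrous. Hedging bets with correlated quantum strategies. *Proceedings of the Royal Society A*, 468, 2012. arXiv:1104.1140.

F. Molinari. Partial identification of probability distributions with misclassified data. *Journal of Econometrics*, 144, 2008.

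X. Mu, L. Pomatto, P. Strack, and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 89, 2021.

F. M. Polo, S. Maity, M. Yurochkin, M. Banerjee, and Y. Sun. Weak supervision performance evaluation via partial identification. In *Advances in Neural Information Processing Systems 37*, 2024.

M. F. Pusey, J. Barrett, and T. Rudolph. On the reality of the quantum state. *Nature Physics*, 8, 2012.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

W. Rudin. *Functional Analysis*. McGraw–Hill, second edition, 1991.

S. Zhang. Positive line bundles on arithmetic varieties. *Journal of the American Mathematical Society*, 8, 1995.

## A Proofs

### A.1 Three lemmas

Call a polynomial in $t=(t_y)_{y\in A}$ *feasible of degree $n$* if it is homogeneous of degree $n$, has nonnegative coefficients, and equals $m^n$ on $V$. Feasible polynomials are closed under products and under mixtures of equal degree. Write $\preceq$ for coefficientwise order.

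For a weight $w$ on multi-indices and a polynomial $U=\sum_NU_Nt^N$, put $\|U\|_w=\sum_N|U_N|w(N)$. We use in particular

$$\omega(N)=\max_{v\in\Omega}v^N\ge1.$$

There are at most $(n+1)^d$ multi-indices of total degree $|N|=n$.

**Lemma A.1 (Polynomial form).** *The feasible polynomials of degree $n$ are exactly the $F_P$ with $P\in\Gamma^{(n)}$. Each arises from an exchangeable $P$.*

*Proof.* Every $F_P$ is feasible by (2.1). Conversely, spread each coefficient $F_N$ uniformly over the sequences with count vector $N$. The resulting $P$ has mass $F(\mathbf 1)=1$. The tensor $K^{\otimes n}P$ is symmetric, and its pairing with $g^{\otimes n}$ is $F(K^\top g)=(g^\top r)^n$ for every $g$. By polarization it equals $r^{\otimes n}$. ∎

**Lemma A.2 (Tilting).** *For $P\in\Gamma^{(n)}$ and $v\in\Omega$, the measure $P^v(y_1,\dots,y_n)=P(y_1,\dots,y_n)\prod_iv(y_i)$ is a probability. Each of its marginals has the form $pv$ with $p\in\Gamma$.*

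*Proof.* The total mass is one by (2.1). The $i$th marginal is $pv$, where $p_y=\mathbb E_P[1\{Y_i=y\}\prod_{j\ne i}v(Y_j)]\ge0$. By (2.1), $p^\top u=m(u)$ for all $u\in V$, so $p\in\Gamma$. ∎

**Lemma A.3 (Removing negative mass).** *Let $h\ge3$ be odd. Let $U_+,U_-\succeq0$ be homogeneous of degree $n$, with $U_+-U_-=m^n$ on $V$ and*

$$(h-1)(n+1)^d\|U_-\|_\omega\le\tfrac12.$$

*Then there are a homogeneous $D\succeq0$ of degree $n$, with $\frac12\le D(\mathbf 1)\le1$, and a feasible $F'$ of degree $hn$ such that*

$$U_+^{h-1}D\ \preceq\ F'\ \preceq\ h\,(U_++U_-)^{h-1}(U_++D).\tag{A.1}$$

*Proof.* We first show that, for each $|N|=n$, some feasible polynomial has coefficient at least $(n+1)^{-d}/\omega(N)$ at $t^N$.

Let $\mu=N/n$, and let $v\in\Omega$ maximize $v^N$. Put $x=\mu/v$ on the support of $\mu$ and $x=0$ elsewhere. First-order optimality gives $x^\top v'\le1$ for all $v'\in\Omega$. Hence $u\mapsto m(u)-x^\top u$ is nonnegative on $V\cap\mathbb R_+^A$. By Farkas' lemma, it is represented on $V$ by a nonnegative vector. Thus some $p\in\Gamma$ satisfies $p\ge x$. The coefficient of $t^N$ in $(p^\top t)^n$ is at least

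$$\binom nN\frac{\mu^N}{v^N}\ge\frac{(n+1)^{-d}}{\omega(N)},$$

because $N$ is a mode of the multinomial law with parameters $(n,\mu)$.

Mix these polynomials with weights $(h-1)(n+1)^d(U_-)_N\,\omega(N)$, and give the remaining weight to $(p^{\circ\top}t)^n$. This yields a feasible $F_0\succeq(h-1)U_-$. Set $D=F_0-(h-1)U_-$. Then $D\succeq0$, $\frac12\le D(\mathbf 1)\le1$, and $U_-=(U_+-D)/h$ on $V$.

Pair consecutive terms in the binomial expansion of $(U_+-U_-)^h$, and substitute this expression for one factor $U_-$ in each negative term. On $V$ we find that $m^{hn}$ equals

$$F':=\sum_{j=0,2,\dots,h-1}U_+^{h-1-j}U_-^j\left[\left\{\binom hj-\frac1h\binom h{j+1}\right\}U_++\frac1h\binom h{j+1}D\right].$$

Since $\binom h{j+1}\le h\binom hj$, all coefficients are nonnegative, so $F'$ is feasible. The term $j=0$ is $U_+^{h-1}D$. The upper bound follows from $\binom hj\le h\binom{h-1}j$. ∎

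### A.2 Proof of Theorem 3.1

Let $e_i$ be the indicator of $\hat y_i$. By duality there are vectors $f_i\le e_i\le g_i$ in the row space of $K_i$ with identified means $\underline a_i$ and $\overline a_i$. Evaluating the $i$th vectors at $Y_i$ and telescoping,

$$0\le\prod_ig_i-\prod_ie_i=\sum_i(g_i-e_i)\prod_{j<i}e_j\prod_{j>i}g_j\le\sum_i(g_i-f_i)\prod_{j\ne i}g_j.$$

Expectations of products of row-space vectors factor as in (2.1). This gives both bounds in (3.1).

For attainment, let $p_i^-$ and $p_i^+$ be fiber points with accuracies $\underline a_i$ and $\overline a_i$. Put $c_i=\prod_{j\ne i}\overline a_j$. For $\theta\in[0,1]$, define

$$P_\theta=\bigotimes_ip_i^++\theta\sum_ic_i\;e_1\otimes\cdots\otimes e_{i-1}\otimes(p_i^--p_i^+)\otimes e_{i+1}\otimes\cdots\otimes e_n.$$

Since $K_i(p_i^--p_i^+)=0$, this measure satisfies the linear constraints.

Sequences with at least two errors keep their product mass. A sequence whose only error is label $y$ at position $i$ has mass $c_i\{(1-\theta)p_i^+(y)+\theta p_i^-(y)\}\ge0$. The correct sequence has mass $\prod_i\overline a_i-\theta\sum_ic_i(\overline a_i-\underline a_i)$. The values of $\theta$ for which this last mass is nonnegative attain every point of (3.1). ∎

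### A.3 Proof of Proposition 3.2

The minimum in (2.4) is attained. It is zero exactly when $r$ lies in the stated span, so the first claim follows from (2.5).

For the second, extend $z$ by zero, put $c(t)=\sum_{y\notin A_0}p_y^\circ t_y$, and consider

$$F=(p^{\circ\top}t)^n+c(t)^{n-1}(z-p^\circ)^\top t.$$

It equals $m^n$ on $V$. Group its terms by their degree in the variables indexed by $A_0$. The part of degree zero vanishes. The part of degree one is $c(t)^{n-1}\sum_{y\in A_0}\{(n-1)p_y^\circ+z_y\}t_y$. The higher parts are those of $(p^{\circ\top}t)^n$. Thus $F$ is feasible and $F(L)=0$. ∎

### A.4 Proof of Theorem 4.2

Necessity follows from Hölder's inequality and (2.5). For sufficiency we use two standard facts.

- A finite lower semicontinuous convex function on a simplex is continuous (Rockafellar, 1970, Theorem 10.2).
- In a commutative unital complex Banach algebra, characters have norm one, and $\lim_j\|x^j\|^{1/j}=\max_\chi|\chi(x)|$, with the maximum taken over characters (Rudin, 1991, Chapters 10–11).

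**Step 0: Reductions.** If $F$ is feasible of degree $n$, then $F^{1/n}$ is a compatible profile. To see this, take powers of $F$ and fill any remaining positions with $p^\circ$.

The functions $\theta\mapsto n^{-1}\log F(e^\theta)$ are 1-Lipschitz in the supremum norm and vanish at zero. Functions with these two properties form a compact metrizable space under pointwise convergence. A diagonal argument shows that compatible profiles are closed under pointwise limits.

Let $\Phi$ satisfy (i) and (ii). So does $\max\{\Phi(t),\epsilon\,p^{\circ\top}t\}$ for $0<\epsilon\le1$, and these functions converge to $\Phi$ as $\epsilon\downarrow0$. We may therefore assume that $\{\Phi\le1\}\subseteq(0,B]^A$ for some $B>1$.

By (ii), $\Phi=m$ on the strictly positive vectors of $V$. For $\mu\in\Delta_A$, set

$$I(\mu)=\sup_{\Phi(t)\le1}\mu^\top\log t,\qquad I_0(\mu)=\sup_{v\in\Omega,\ v>0}\mu^\top\log v.$$

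Then $0\le I_0\le I\le\log B$. Both functions are convex and lower semicontinuous, hence continuous.

By (i), all subgradients of $\psi(\theta)=\log\Phi(e^\theta)$ lie in $\Delta_A$, and $I$ is the conjugate of $\psi$ there. Hence

$$\Phi(t)=\max_{\mu\in\Delta_A}t^\mu e^{-I(\mu)}.\tag{A.2}$$

Put $w(N)=\sup_{\Phi(t)\le1}t^N$. For $|N|=n\ge1$, we have $w(N)=e^{nI(N/n)}$ and $\omega(N)=e^{nI_0(N/n)}$. Both weights are submultiplicative, and $1\le\omega(N)\le w(N)\le B^{|N|}$. Fix $\delta>0$.

**Step 1: An adaptive law.** We claim that for each $v\in\Omega$ there is $p(v)\in\Gamma$ with

$$(I-I_0)\big(p(v)\,v\big)=0.\tag{A.3}$$

Suppose first that $v>0$, and let $\mu$ be a subgradient of $\psi$ at $\log v$. For $u\in V$ and small $|s|$,

$$\log\{1+s\,m(u)\}=\log\Phi(v+su)\ge\sum_y\mu_y\log(1+su_y/v_y).$$

Equality holds at $s=0$, so the derivatives there agree: $m(u)=(\mu/v)^\top u$. Thus $p(v):=\mu/v$ lies in $\Gamma$. Moreover $I(\mu)=\mu^\top\log v\le I_0(\mu)$, which proves (A.3) for $v>0$. Compactness of $\Gamma$ and continuity of $I-I_0$ extend the claim to all of $\Omega$.

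Let $j=\lceil\sqrt n\rceil$. Draw $j$ labels independently from $p^\circ$, with count vector $M$. Choose $\hat v_M\in\Omega$ to minimize $\|p^\circ\hat v_M-M/j\|_1$, and draw the other labels independently from $p(\hat v_M)$. The generating polynomial is

$$F(t)=\sum_{|M|=j}\binom jM(p^\circ t)^M\{p(\hat v_M)^\top t\}^{n-j}.$$

It is feasible, because the last factor equals $m^{n-j}$ on $V$ for every $M$. Write $F=T+E$, where $T$ collects the terms with $w(N)\le e^{\delta n/2}\omega(N)$.

Fix $v\in\Omega$. The numbers $F_Nv^N$ give the law of the total count $N$ when the first stage samples from $p^\circ v$ and the second from $p(\hat v_M)v$. Suppose both stages have empirical distributions within $\epsilon$ of their sampling laws in $\ell_1$. Then $\|p^\circ(\hat v_M-v)\|_1\le2\epsilon$, and

$$\|N/n-p(\hat v_M)\hat v_M\|_1\le\epsilon+\frac{2j}n+\frac{2\epsilon}{\min_yp_y^\circ}.$$

For a small fixed $\epsilon$ and all large $n$, (A.3) and uniform continuity then give $(I-I_0)(N/n)\le\delta/2$. Hoeffding's inequality therefore yields $E(v)\le Ce^{-c\sqrt n}$, with positive constants independent of $v$ and $n$. Also $T(v)\le1$. Maximizing each monomial separately over $\Omega$ gives

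$$\|T\|_\omega\le(n+1)^d,\qquad\|E\|_\omega\le C(n+1)^de^{-c\sqrt n}.\tag{A.4}$$

From the definition of $T$ and from $E(\mathbf 1)\le1$, we also have

$$\|T\|_w\le(n+1)^de^{\delta n/2},\qquad\|E\|_w\le B^n.\tag{A.5}$$

**Step 2: The exceptional part has small spectral radius.** Define the submultiplicative weight

$$\tilde w(N)=\max\{\omega(N),\ e^{-\delta|N|}w(N)\}.$$

Let $\mathcal B$ be the completion of the complex polynomials under $\|\cdot\|_{\tilde w}$. Let $\mathcal J$ be the closure of the ideal of polynomials vanishing on $V$. Evaluation at $\mathbf 1$ is continuous and vanishes on $\mathcal J$. Thus $\mathcal J$ is proper, and $\mathcal B/\mathcal J$ is a commutative unital Banach algebra.

A character of this quotient acts on polynomials as evaluation at some $\zeta\in\mathbb C^A$. Linear forms vanishing on $V$ belong to $\mathcal J$, so $\zeta\in V+iV$. The character has norm one, so $|\zeta^N|\le\tilde w(N)$ for all $N$.

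On the face of $\Delta_A$ indexed by the support of $\zeta$, consider the continuous convex functions

$$I_0(\mu)-\mu^\top\log|\zeta|\qquad\text{and}\qquad I(\mu)-\delta-\mu^\top\log|\zeta|.$$

Their maximum is nonnegative at rational points, and hence on the whole face. By the minimax theorem, some fixed convex combination of them is nonnegative on the face. Since $|\zeta|^\mu=0$ off the face, there is $\lambda\in[0,1]$ such that

$$|\zeta|^\mu\le\exp\{(1-\lambda)I_0(\mu)+\lambda I(\mu)-\lambda\delta\}\qquad(\mu\in\Delta_A).\tag{A.6}$$

If $\zeta=0$, this holds with any $\lambda$.

In particular, $s=e^{\lambda\delta}|\zeta|$ satisfies $s^\mu e^{-I(\mu)}\le1$ for all $\mu$. As $\epsilon\downarrow0$, the continuous functions $\mu\mapsto(s+\epsilon\mathbf 1)^\mu e^{-I(\mu)}$ decrease to this function. Compactness and (A.2) give $\lim_{\epsilon\downarrow0}\Phi(s+\epsilon\mathbf 1)\le1$. The hypothesis $\sigma\le\Phi$ now gives $\sigma(s)\le1$.

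Extend $m$ complex-linearly. Then $m(\zeta)=z^\top\zeta$ whenever $Kz=r$, so

$$|m(\zeta)|\le\sigma(|\zeta|)\le e^{-\lambda\delta}.$$

Applying (A.6) to each monomial and using (A.4),

$$|T(\zeta)|\le(n+1)^de^{-\lambda\delta n/2},\qquad|E(\zeta)|\le C(n+1)^de^{-c\sqrt n}B^{\lambda n}.$$

If $\lambda n\le n^{1/4}$, the last bound tends to zero uniformly. Otherwise, $E(\zeta)=m(\zeta)^n-T(\zeta)$ gives

$$|E(\zeta)|\le e^{-\delta n^{1/4}}+(n+1)^de^{-\delta n^{1/4}/2}.$$

Thus the spectral radius of $E$ in $\mathcal B/\mathcal J$ tends to zero as $n\to\infty$. Since $|T(\zeta)|\le1+|E(\zeta)|$, the spectral radius of $T$ is at most $1+o(1)$.

**Step 3: A signed representation with little negative mass.** Choose $\gamma\in(0,1)$ with $B^\gamma\le e^{\delta/4}$, and put $\eta=8^{-1/\gamma}$. Fix $n$ so large that $2(n+1)^d\le e^{\delta n/4}$ and the spectral radii of $E$ and $T$ are below $\eta$ and $2$, respectively. For some constant $C_1$ and all $j\ge0$, the quotient norms of $E^j$ and $T^j$ are then at most $C_1\eta^j$ and $C_12^j$.

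For an integer $b\ge1$, put $\nu=nb$ and

$$G=\sum_{j\le\gamma b}\binom bjT^{b-j}E^j\succeq0.$$

By (A.5),

$$\|G\|_w\le\{2(n+1)^de^{\delta n/2}B^{\gamma n}\}^b\le e^{\delta\nu}.$$

The quotient norm of $F^b-G$ is at most $C_1^24^b\eta^{\gamma b}=C_1^22^{-b}$. Hence some polynomial $H$ agrees with $m^\nu-G$ on $V$ and satisfies $\|H\|_{\tilde w}\le2C_1^22^{-b}$. Taking the real part of its degree-$\nu$ component preserves both properties. Write $H=H_+-H_-$ according to the signs of its coefficients.

Define

$$W=e^{-\delta\nu}\sum_{|N|=\nu}\frac{t^N}{w(N)},\qquad U_+=G+H_++W,\qquad U_-=H_-+W.$$

Then $U_+-U_-=m^\nu$ on $V$. We have

$$\|W\|_\omega\le\|W\|_w\le(\nu+1)^de^{-\delta\nu},\qquad\|H\|_\omega\le\|H\|_{\tilde w},\qquad\|H\|_w\le e^{\delta\nu}\|H\|_{\tilde w}.$$

Consequently, as $b\to\infty$,

$$(\nu+1)^d\|U_-\|_\omega\to0,\qquad\text{and eventually}\qquad\|U_++U_-\|_w\le2e^{\delta\nu}.\tag{A.7}$$

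**Step 4: Restoring positivity.** Fix an odd $h\ge3$. For large $b$, Lemma A.3 gives a feasible $F'$ of degree $h\nu$. Let $\Phi(t)=1$, so that $t^N\le w(N)$ for all $N$. By (A.1) and (A.7),

$$\tfrac12W(t)^{h-1}\big(\min_yt_y\big)^\nu\le F'(t)\le h\,(3e^{\delta\nu})^hB^\nu.$$

By (A.2) and continuity of $I$, we have $W(t)^{1/\nu}\to e^{-\delta}$.

Along a subsequence in $b$, the functions $(F')^{1/(h\nu)}$ converge pointwise to a compatible profile $\Phi_{\delta,h}$. It satisfies

$$e^{-\delta}\big(\min_yt_y\big)^{1/h}\le\Phi_{\delta,h}(t)\le e^\delta B^{1/h}\qquad\text{whenever }\Phi(t)=1.$$

By homogeneity, $\Phi_{\delta,h}\to\Phi$ pointwise as $\delta\downarrow0$ and $h\to\infty$. Step 0 shows that $\Phi$ is compatible, and Lemma A.1 gives exchangeability. ∎

### A.5 Proof of Theorem 5.1

**Lower bounds.** Let $P\in\Gamma^{(n)}$ and $v\in\Omega$. For $0<\lambda\le1$, (2.5) and Hölder's inequality give

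$$\sigma(L^\lambda v^{1-\lambda})^n\le F_P(L^\lambda v^{1-\lambda})\le F_P(L)^\lambda F_P(v)^{1-\lambda}=F_P(L)^\lambda.$$

For $\lambda=0$, Jensen's inequality gives

$$F_P(L)\ge\mathbb E_{P^v}\prod_i\frac{L(Y_i)}{v(Y_i)}\ge\prod_i\exp\mathbb E_{P^v}\log\frac{L(Y_i)}{v(Y_i)},$$

with $\log0=-\infty$. By Lemma A.2, each factor is at least the infimum in (5.3). Thus $\rho(L)\ge\rho_\lambda(L)$ for every $\lambda\in[0,1]$.

**Upper bound for $L>0$.** Rescale $L$ so that $\sup_{0<\lambda\le1}\rho_\lambda(L)=1$. Define

$$\mathcal D=\{t>0:t\le L^\lambda v^{1-\lambda}\text{ for some }\lambda\in[0,1],\ v\in\Omega\},$$

and let $\Phi(t)=\inf\{c>0:t/c\in\mathcal D\}$.

The set $\mathcal D$ is bounded, contains $\mathbf 1$, and is closed downward among positive vectors. It is also closed under weighted geometric means, because a geometric mean of two elements of $\Omega$ is dominated by the corresponding arithmetic mean. Hence $\Phi$ satisfies Theorem 4.2(i).

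The normalization gives $\sigma\le1$ on $\mathcal D$, so $\sigma\le\Phi$. By (2.3), $t/\overline R_1(t)\in\mathcal D$, so $\Phi\le\overline R_1$. Theorem 4.2 shows that $\Phi$ is compatible. Since $L\in\mathcal D$, we get $\rho(L)\le\Phi(L)\le1$. This proves the last assertion of the theorem.

**Zeros and attainment.** Let $L\ge0$ and $L^{(j)}=L+\mathbf 1/j$. By monotonicity and the positive case, there are $\lambda_j\in(0,1]$ and $v_j\in\Omega$ with

$$c_j:=\sigma\big((L^{(j)})^{\lambda_j}v_j^{1-\lambda_j}\big)^{1/\lambda_j}\ge\rho(L)-1/j.$$

Pass to a subsequence with $(\lambda_j,v_j)\to(\lambda,v)$. If $\lambda>0$, continuity and monotonicity of $\sigma$ give $\limsup_jc_j\le\rho_\lambda(L)$.

If $\lambda=0$, fix $p\in\Gamma$ and $\kappa\in(0,1)$. Take $z=p$ in (2.4), and apply monotonicity of power means under the probability vector $pv_j$. For large $j$,

$$c_j\le\big[p^\top\{(L^{(j)})^\kappa v_j^{1-\kappa}\}\big]^{1/\kappa}.$$

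Let $j\to\infty$ and then $\kappa\downarrow0$. The right side tends to the product in (5.3). Since $p$ was arbitrary, $\rho(L)\le\rho_0(L)$.

In either case $\rho(L)\le\rho_\lambda(L)$ for some $\lambda\in[0,1]$, which proves (5.4). ∎

### A.6 Proof of Corollary 5.2

Treat $(S,Y)$ as the clean label and $(S,Z)$ as the weak label. The channel is block diagonal, and the weak law is $(q_sr_s)_s$. A law lies in the resulting sequence fiber exactly when its strata have law $q^{\otimes n}$ and its conditional laws satisfy the stated constraints. Theorem 5.1 therefore applies.

In this model $\sigma(t)=\sum_sq_s\sigma_s(t_s)$. The elements of $\Omega$ are the vectors $(c_sv_s)_s$ with $v_s\in\Omega_s$, $c_s\ge0$ and $\sum_sq_sc_s=1$. Optimizing within strata gives

$$\rho_\lambda=\max_c\Big(\sum_sq_sc_s^{1-\lambda}\rho_{\lambda,s}^{\,\lambda}\Big)^{1/\lambda}\quad(\lambda>0),\qquad\rho_0=\sup_c\prod_{s:\,c_s>0}(\rho_{0,s}/c_s)^{q_sc_s}.$$

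By Hölder's inequality and the weighted arithmetic–geometric mean inequality, respectively, each is at most $\sum_sq_s\rho_{\lambda,s}$. Equality holds for $c_s\propto\rho_{\lambda,s}$, and holds trivially if all these values vanish. ∎

### A.7 Proof of Theorem 6.1

Products of laws show that $n\tau_n$ is subadditive, so the limit equals the infimum. Let $\tau^*$ be the right side of (6.2). If $P$ attains $\tau_n$, then

$$\sigma(e^{\beta\ell}v)^n\le F_P(e^{\beta\ell}v)\le e^{\beta n\tau_n}F_P(v)=e^{\beta n\tau_n}.$$

Hence $\tau^*\le\tau_n$.

For the converse, subtract a constant from $\ell$ so that $\tau^*=0$. For $v\in\Omega$, we have $v^{1-\lambda}\le(1-\lambda)v+\lambda\mathbf 1\in\Omega$. Thus $\rho_\lambda(e^{\beta\ell})\le1$ for all $\beta>0$ and $\lambda\in(0,1]$. Theorem 5.1 gives $\rho(e^{\beta\ell})\le1$.

Fix $\epsilon,\beta>0$. For all large $n$, there is a feasible $F$ of degree $n$ with $F(e^{\beta\ell})\le e^n$. Call $\ell^\top N$ the *load* of $t^N$. Write $F=T+E$, where $T$ collects the terms of load at most $\epsilon n$. Then $E(\mathbf 1)\le e^{(1-\beta\epsilon)n}$.

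Scan the columns in increasing order of $\ell_y$, and keep each column that is independent of those already kept. This gives a basis $A_1$ with

$$k_y=\sum_{x\in A_1:\ \ell_x\le\ell_y}c_{yx}k_x.$$

Let $\pi$ be the substitution $t_y\mapsto\sum_xc_{yx}t_x$. It preserves values on $V$ and does not increase the largest load. In degree $n$, it multiplies the sum of absolute coefficients by at most $C^n$, where $C=\max_y\sum_x|c_{yx}|$. The variables indexed by $A_1$ are free coordinates on $V$, so $\pi U$ depends only on the restriction of $U$ to $V$.

We have $\sigma(e^{\beta'\ell})\le1$ for every $\beta'>0$. As $\beta'\to\infty$, the minimizers in (2.4) tend to zero on $\{y:\ell_y>0\}$. Linear spans are closed, so $r=Kz$ for some $z$ supported on $\{y:\ell_y\le0\}$. It follows that

$$H:=\pi E=\pi\{(z^\top t)^n-T\}$$

has all loads at most $\epsilon n$. Also

$$\|H\|_\omega\le\big(C/\min_yp_y^\circ\big)^ne^{(1-\beta\epsilon)n}.$$

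Choose $\beta$ so that this bound decays exponentially.

For any odd $h\ge3$ and large $n$, apply Lemma A.3 to $U_+=T+H_+$ and $U_-=H_-$. By (A.1), every monomial of the resulting feasible polynomial has load at most $(h-1)\epsilon n+n\|\ell\|_\infty$. Therefore $\inf_n\tau_n\le\epsilon+\|\ell\|_\infty/h$. Let $\epsilon\downarrow0$ and $h\to\infty$. ∎

### A.8 Proof of Corollary 6.2

Let $\hat y$ be the predicted label and $\kappa=\underline a/\overline a$. By (2.3), some $v\in\Omega$ has $v_{\hat y}\ge1/\overline a$. By Lemma A.2, each position is correct with probability at least $\kappa$ under $P^v$. Hence some sequence in the support of $P$ has accuracy at least $\kappa$, and $\tau_n\ge\kappa$.

The reverse bound is trivial if $\kappa=1$, so let $\kappa<1$. Let $p^-,p^+\in\Gamma$ attain $\underline a,\overline a$. Fix $v\in\Omega$ and $\beta>0$, and put $x=\overline a\,v_{\hat y}\in[0,1]$.

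In (2.4), use the two solutions $p^-$ and $(p^--\kappa p^+)/(1-\kappa)$. The second vanishes at $\hat y$. Applying the triangle inequality to its other coordinates gives

$$\sigma(e^{\beta\ell}v)\le\min\left\{1+(e^\beta-1)\kappa x,\ \ 1+\frac{2\kappa(1-x)}{1-\kappa}\right\}.$$

The first term is nondecreasing in $x$ and the second is nonincreasing. Evaluating at their crossing point and using concavity of $\tanh$ on $[0,\infty)$,

$$\sigma(e^{\beta\ell}v)\le\frac{1+\kappa\tanh(\beta/2)}{1-\kappa\tanh(\beta/2)}\le\frac{1+\tanh(\kappa\beta/2)}{1-\tanh(\kappa\beta/2)}=e^{\kappa\beta}.$$

Theorem 6.1 now gives $\lim_n\tau_n\le\kappa$. ∎
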